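\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bb}{\boldsymbol{\beta}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Osc}{Osc}
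\DeclareMathOperator{\dist}{dist}

\title{On the Limits of Spatial Adaptation for CART}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Cai and Tan recently proved spatially adaptive pointwise rates for CART with minimum impurity decrease stopping. The smoothness exponents in their theorem must hold on entire coordinate hyperplanes through the query point. We determine how far these exponents can be replaced by the smoothness at the query point itself. Under sufficient impurity decrease and local norm equivalence, which imply their structural assumptions, this is possible in exactly one of the $d$ coordinates. If the regression function is $\alpha$-H\"older at the query point and $\beta$-H\"older globally, the worst-case error has exact order $(\log n/n)^{1/(2+1/\alpha+(d-1)/\beta)}$, whereas local averaging attains the exponent $1/(2+d/\alpha)$. One fixed function attains the lower bound, for all large $n$, on a set of Hausdorff dimension arbitrarily close to $d$. No rule for stopping or pruning the tree improves the exponent of the worst-case risk. For $d\ge3$, the exponent can be arbitrarily small even where the function is Lipschitz on a neighborhood. In contrast, we prove that sufficient impurity decrease alone gives the fully local rate, up to logarithms, outside a set of arbitrarily small volume.
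\end{abstract}

\section{Introduction}

An estimator is spatially adaptive if its error at a point is governed by the smoothness of the regression function at that point, however rough the function is elsewhere. Kernel estimators with locally selected bandwidths have this property \citep{lepski1997}, and so does Bayesian CART in one dimension \citep{rockova2024}. It is natural to expect the same of the greedy CART algorithm \citep{breiman1984}, which refines its partition where it detects variation.

\citet{xu2026} give theoretical support for this expectation. They study CART with the minimum impurity decrease (MID) stopping rule under the sufficient impurity decrease (SID) condition of \citet{chi2022}. In one dimension they obtain, at every point, the rate determined by the H\"older exponent at that point. In $d$ dimensions they obtain an analogous rate under further geometric assumptions, which they derive from a condition called local norm equivalence (LNE).

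Their multivariate notion of smoothness, however, is not local. The exponent in direction $j$ may depend only on the $j$th coordinate of the query point $\bx$, so it has to be valid on the whole hyperplane $\{\by:y_j=x_j\}$. A singularity far from $\bx$ therefore weakens the guarantee at $\bx$ whenever the two share a coordinate. This raises the following questions:
\begin{quote}
\emph{How much of the smoothness at the query point itself can CART exploit? Can a better stopping rule recover the rest?}
\end{quote}

We give sharp answers to both. For simplicity, suppose here that the function is $\alpha$-H\"older at $\bx$ and $\beta$-H\"older globally, with $\beta<\alpha\le1$. The results below allow anisotropy.
\begin{enumerate}
\item[(a)] (Exactly one coordinate is localized.) Under SID and LNE, the worst-case error of CART-MID at $\bx$ has order
\[
(\log n/n)^{1/(2+\gamma^*)},\qquad \gamma^*=\frac1\alpha+\frac{d-1}{\beta}
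\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The bound of \citet{xu2026} has $d/\beta$ in place of $\gamma^*$, and full adaptation would have $d/\alpha$. For $d=2$, $\alpha=1$ and $\beta=1/10$, the exponent of CART is $1/13$ rather than $1/4$. When $d\ge3$, Lipschitz continuity on a whole neighborhood of $\bx$ does not restore adaptation either (Theorem~\ref{thm:slab}).
\item[(b)] (Stopping cannot repair the loss.) The exponent of the risk does not improve even if an oracle chooses the node at which to stop. This holds for both ordinary and honest CART (Theorem~\ref{thm:any}).
\item[(c)] (Most points are unaffected.) Under SID alone, CART-MID attains the fully local rate, up to logarithms, outside a set of arbitrarily small volume (Theorem~\ref{thm:most}). Neither LNE nor global smoothness is needed. Yet for any $\eta>0$, the slow rate in (a) can occur on a set of smooth points of volume $n^{-\eta}$. Adaptation thus holds in probability over the query point, but can fail in every moment.
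\end{enumerate}

Earlier lower bounds for trees rest on other mechanisms: noise-driven end cuts \citep{cattaneo2026}, interactions that single splits cannot detect \citep{tan2026}, the inability of leaf averages to exploit additivity \citep{tan2022}, and a global leaf size \citep[Theorem~6.1]{xu2026}. In our examples the splits made by CART-MID are driven by signal, each removes a fixed fraction of the variance of its cell, and a non-greedy tree attains the faster rate. The loss comes from the shape of the cells, whose role in pointwise rates is studied by \citet{bettinger2026}. At every scale, the shape is dictated by the bulk of the cell and not by the query point. The phenomenon resembles the failure of Riemann's localization principle for multiple Fourier series, where neighborhoods must be replaced by cross-shaped sets \citep[Chapter~XVII]{zygmund1959}.

\section{Setup and preliminaries}

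\subsection{Regression model and notation}

We observe $n\ge3$ independent copies of $(\bX,Y)$, where $\bX$ is uniform on $[0,1]^d$ and
\[
Y=f(\bX)+\xi,\qquad \E[\xi\mid\bX]=0,\qquad \sup_{\bx}\|Y\mid\bX=\bx\|_{\psi_2}\le K.
\]
The dimension $d$ is fixed. Independent covariates with densities bounded above and below reduce to this case by a bi-Lipschitz change of each coordinate.

A \emph{cell} is a product of intervals $A=\prod_jA_j\subseteq[0,1]^d$, with side lengths $\ell_j(A)$ and volume $|A|$. It contains $N(A)$ observations, whose mean response is $\overline Y_A$. We write
\[
\mu_A=\frac1{|A|}\int_Af,\qquad V(A)=\int_A(f-\mu_A)^2,\qquad \Osc(g,A)=\sup_Ag-\inf_Ag,
\]
and $\Osc(A)=\Osc(f,A)$. The constants $c,C$ and those implicit in $\lesssim,\gtrsim,\asymp$ never depend on $n$, the stopping threshold, the cell or the query point.

\subsection{Splits and impurity decrease}

The split $(A,j,b)$ has children $A^-=A\cap\{x_j\le b\}$ and $A^+=A\cap\{x_j>b\}$. Its population and empirical impurity decreases are
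\[
\Delta=\frac{|A^-||A^+|}{|A|}(\mu_{A^-}-\mu_{A^+})^2,\qquad
\widehat\Delta=\frac{N(A^-)N(A^+)}{nN(A)}(\overline Y_{A^-}-\overline Y_{A^+})^2.
\]
We set $\Delta=0$ if a child has zero volume, and $\widehat\Delta=0$ if a child has no observations. The suprema over $(j,b)$ are $\Delta_{\max}(A)$ and $\widehat\Delta_{\max}(A)$. A split is \emph{competitive} if $\Delta\ge\Delta_{\max}(A)/2$.

We use two standard reformulations. First,
\begin{equation}\label{eq:haar}
\Delta=V(A)-V(A^-)-V(A^+)=\langle f,\psi\rangle^2,
\end{equation}
where $\psi$ is the Haar function of the split: it is supported on $A$, constant on each child, and has mean zero and unit $L^2$ norm. Second, for a function $g$ on an interval $I$, define
\[
[g]_I=\sup\sqrt{\pi(1-\pi)}\,|\bar g_{I^-}-\bar g_{I^+}|,
\]
where the supremum is over splits of $I$, $\pi=|I^-|/|I|$, and bars denote averages. This is a seminorm, and $[g]_I\le\sup_I|g|$. If $f_{A,j}(x_j)$ is the average of $f$ over the other sides of $A$, then
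\begin{equation}\label{eq:marginal}
\bigl(\Delta_{\max}(A)/|A|\bigr)^{1/2}=\max_j\,[f_{A,j}]_{A_j}.
\end{equation}

\subsection{CART and stopping rules}

The \emph{full tree} is grown by splitting each node at a maximizer of $\widehat\Delta$ among the splits that leave observations in both children, until no such split exists. Ties may be broken arbitrarily. CART-MID$(\delta)$ stops at the nodes with $\widehat\Delta_{\max}(A)<\delta$. We call its tree $\cT_\delta$, and set $\hat f_\delta=\overline Y_A$ on each leaf $A$.

More generally, a \emph{stopping rule} selects, for each $\bx$, a node of the full tree that contains $\bx$. The choice may depend on the sample, on $\bx$ and on $f$. This covers MID, depth limits, minimum node sizes for splitting and cost-complexity pruning, with arbitrary tuning. It does not cover minimum leaf size constraints, which alter the splits themselves. \emph{Ordinary} CART predicts with $\overline Y_A$ on the selected node. \emph{Honest} CART averages instead over a second independent sample of size $n$, which the rule does not see, and predicts zero if that sample misses the node.

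\subsection{Concentration}

The following lemma collects Lemmas~2.5--2.7 and~B.5 of \citet{xu2026}.

\begin{lemma}[Uniform concentration]\label{lem:conc}
There is $C_0=C_0(d,K)\ge1$ such that, with $\tau=C_0(\log n/n)^{1/2}$, the following hold on an event $\cE_n$ of probability at least $1-1/n$.
\begin{enumerate}
\item[(i)] $|\widehat\Delta^{1/2}-\Delta^{1/2}|\le\tau$ for every split of every cell.
\item[(ii)] $\bigl|(N(A)/n)^{1/2}-|A|^{1/2}\bigr|\le\tau$ for every cell.
\item[(iii)] $|A|^{1/2}|\overline Y_A-\mu_A|\le\tau$ if $A$ is the root or a child of a split with $\widehat\Delta\ge\tau^2$.
\end{enumerate}
\end{lemma}

Put $\delta_0=400\tau^2\asymp\log n/n$, and let $\delta\ge\delta_0$. On $\cE_n$, each split of $\cT_\delta$ has $\Delta^{1/2}\ge0.95\,\delta^{1/2}$ and $\Delta_{\max}^{1/2}\le\Delta^{1/2}+2\tau\le\frac{21}{19}\Delta^{1/2}$. Hence, on $\cE_n$,
\begin{equation}\label{eq:cert}
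\begin{gathered}
\text{every split of $\cT_\delta$ is competitive and has }\Delta\ge\delta/2,\\
\text{every leaf has }\Delta_{\max}(A)\le2\delta,\qquad
\text{every node has }|\overline Y_A-\mu_A|\le\tau|A|^{-1/2}.
\end{gathered}
\end{equation}

\subsection{Structural assumptions}

\begin{assumption}[Sufficient impurity decrease]
There is $\lambda\in(0,1]$ such that $\Delta_{\max}(A)\ge\lambda V(A)$ for every cell $A$.
\end{assumption}

\begin{assumption}[Local norm equivalence]
There is $\rho\ge1$ such that $|A|\Osc(A)^2\le\rho V(A)$ for every cell $A$.
\end{assumption}

For the uniform design and H\"older $f$, these imply the geometric assumptions in Theorem~4.4 of \citet{xu2026}, by their Propositions~5.2 and~5.3. Together they give
\begin{equation}\label{eq:kappa}
\Delta_{\max}(A)\ge\kappa|A|\Osc(A)^2\qquad\text{for every cell }A,
\end{equation}
with $\kappa=\lambda/\rho$. Conversely, \eqref{eq:kappa} implies SID and LNE with $\lambda=1/\rho=\kappa$, because $\Delta_{\max}(A)\le V(A)\le|A|\Osc(A)^2$. Every split satisfies $\Delta\le|A^\pm|\Osc(A)^2$. So under \eqref{eq:kappa}, a competitive split with $\Delta>0$ is balanced \citep[Lemma~5.5]{xu2026}:
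\begin{equation}\label{eq:balance}
|A^\pm|\ge\kappa|A|/2.
\end{equation}

\subsection{Two notions of local smoothness}

\begin{definition}[Pointwise and hyperplane smoothness]
Let $\ba,\bb\in(0,1]^d$ and $L>0$. The function $f$ is \emph{pointwise $(\ba,L)$-H\"older at $\bx$} if
\[
|f(\by)-f(\bx)|\le L\sum_j|y_j-x_j|^{\alpha_j}\qquad\text{for all }\by\in[0,1]^d.
\]
It is \emph{hyperplane $(\bb,L)$-H\"older at $\bx$} if, for every $j$,
\[
|f(\by')-f(\by)|\le L|y_j'-x_j|^{\beta_j}
\]
whenever $y_j=x_j$ and $\by'$ differs from $\by$ only in coordinate $j$.
\end{definition}

By changing one coordinate at a time, one sees that Definition~2.11 of \citet{xu2026} says precisely that $f$ is hyperplane H\"older at every $\bx$, with exponents $\beta_j(x_j)$. The two notions agree when $d=1$. Define
\[
\gamma(\ba)=\sum_j\frac1{\alpha_j},\qquad
\gamma^*=\max_k\Bigl(\frac1{\alpha_k}+\sum_{j\ne k}\frac1{\beta_j}\Bigr).
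\]
We always take $\beta_j\le\alpha_j$, so that $\gamma(\ba)\le\gamma^*\le\gamma(\bb)$.

All rates in this paper have the form $(\log n/n)^{1/(2+\gamma)}$. \citet{xu2026} obtain $\gamma=\gamma(\bb)$. The benchmark is $\gamma=\gamma(\ba)$. It is attained, simultaneously at all pointwise $(\ba,L)$-H\"older points, by averaging over a regular grid with mesh $\eps^{1/\alpha_j}$ in coordinate $j$, where $\eps$ is the rate itself.

\section{Warm-up: CART-MID localizes one coordinate}

We first show that one hyperplane exponent can always be traded for a pointwise one. The guarantee is for the coordinate in which the trade helps least.

\begin{theorem}[Pointwise upper bound for CART-MID]\label{thm:upper}
Assume SID and LNE. On $\cE_n$, for all $\delta\in[\delta_0,1]$ and all $\bx$ at which $f$ is pointwise $(\ba,L)$-H\"older and hyperplane $(\bb,L)$-H\"older,
\[
|\hat f_\delta(\bx)-f(\bx)|\le C\delta^{1/(2+\gamma^*)},
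\]
where $C$ depends only on $d,\ba,\bb,L,\lambda,\rho$.
\end{theorem}

\begin{proof}
We use the parent and leaf certificates \eqref{eq:cert}, as in \citet{xu2026}. Let $A$ be the leaf containing $\bx$. By \eqref{eq:cert} and \eqref{eq:kappa}, the error is at most $\Osc(A)+\tau|A|^{-1/2}\lesssim(\delta/|A|)^{1/2}$. It thus suffices to show that $|A|\gtrsim\delta^{\gamma^*/(2+\gamma^*)}$. This is clear for the root. Otherwise let $A'$ be the parent of $A$, and put $\omega=\Osc(A')\le2dL$.

\paragraph{Step 1: Every side has length $\gtrsim\omega^{1/\beta_j}$.}
This is clear if coordinate $j$ is never split along the path. Otherwise let $B\supseteq A'$ be the last ancestor split along $j$. By hyperplane smoothness, $f_{B,j}$ stays within $L\ell_j(B)^{\beta_j}$ of $f_{B,j}(x_j)$. The split of $B$ therefore satisfies
\[
\kappa\omega^2/2\le\Delta/|B|\le L^2\ell_j(B)^{2\beta_j}.
\]
Finally, $\ell_j(A)\gtrsim\ell_j(B)$ by \eqref{eq:balance}.

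\paragraph{Step 2: One side has length $\gtrsim\omega^{1/\alpha_k}$.}
Pointwise smoothness gives $\omega\le2L\sum_k\ell_k(A')^{\alpha_k}$, and $\ell_k(A)\gtrsim\ell_k(A')$ by \eqref{eq:balance}.

\paragraph{Step 3: Bound the volume.}
Steps 1 and 2 give $|A|\gtrsim\omega^{\gamma^*}$. The split of $A'$ gives $\delta/2\le|A|\omega^2\lesssim|A|^{1+2/\gamma^*}$, as required.
\end{proof}

\section{Pointwise lower bounds for CART-MID}

Our main result shows that the other $d-1$ exponents cannot be localized.

\begin{theorem}[Only one coordinate is localized]\label{thm:lower}
Let $d\ge2$, $0<\beta_j\le\alpha_j\le1$ and $\eta\in(0,1)$, and put $\gamma=\gamma^*$. There are a function $f$, a constant $L$ and compact sets $Z\subseteq G\subseteq[0,1]^d$, none depending on $n$, with the following properties.
\begin{enumerate}
\item[(i)] The function $f$ satisfies SID and LNE. It is hyperplane $(\bb,L)$-H\"older everywhere and pointwise $(\ba,L)$-H\"older at every point of $G$, and $|G|\ge1-\eta$.
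\item[(ii)] The set $Z$ contains $\bzero$ and has Hausdorff dimension at least $d-\eta$.
\item[(iii)] There are $c,C_1>0$ such that, for all large $n$, on $\cE_n$, and for all $\delta\in[C_1\delta_0,1]$,
\begin{equation}\label{eq:lower}
\hat f_\delta(\bx)-f(\bx)\ge c\,\delta^{1/(2+\gamma)}\qquad\text{for every }\bx\in G_n.
\end{equation}
Here $G_n$ is a deterministic set with $Z\subseteq G_n\subseteq G$ and $|G_n|\ge n^{-\eta}$.
\end{enumerate}
\end{theorem}

In this example, rough points accumulate at $Z$. The next result shows that roughness at a fixed positive distance is enough to slow CART down.

\begin{theorem}[A smooth neighborhood does not suffice]\label{thm:slab}
Let $d\ge3$, $\beta\in(0,1]$ and $\eta\in(0,1)$. There are $r_0>0$ and a $\beta$-H\"older function $f$ that satisfies SID and LNE and is Lipschitz on $\{x_d\le2r_0\}$, for which parts (ii) and (iii) of Theorem~\ref{thm:lower} hold with a compact set $Z\subseteq G$ and
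\[
G=\{x_d\le r_0\},\qquad \gamma=1+(d-2)/\beta.
\]
\end{theorem}

The exponent $1/(2+\gamma)$ is below the Lipschitz exponent $1/(2+d)$ as soon as $\beta<(d-2)/(d-1)$, and it tends to zero with $\beta$.

\begin{remark}[Integrated risk on the smooth region]\label{rem:moments}
For every $q>0$, \eqref{eq:lower} gives
\[
\int_G|\hat f_\delta-f|^q\gtrsim n^{-\eta}\delta^{q/(2+\gamma)}.
\]
The SID and LNE constants of the examples depend on $\eta$. So among exponents that do not depend on these constants, the one in Theorem~\ref{thm:upper} is optimal even for the mean squared error over $G$.
\end{remark}

\subsection{The construction}

The idea is easiest to see for $d=2$ and $\ba=(1,1)$. For the additive function $x_1^\beta+x_2$, the cells that CART builds around the origin have $\ell_1^\beta\asymp\ell_2$. Now cap the first term, to get
\[
\min\{x_1^\beta,Rx_2\}+x_2
\]
with $R$ large. This function is Lipschitz at the origin. On cells with $\ell_1^\beta\asymp\ell_2$, however, the cap is active on only an $O(1/R)$ fraction of the volume, so CART continues to build such cells.

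We make two changes to this function. A flat cap violates LNE, so we let the cap oscillate on a logarithmic scale. To spread the effect over a large set, we replace each coordinate by its distance to a Cantor set.

Let $S(t)=t$ for $0\le t\le1$ and $S(t)=1+\frac12\dist(\log t,2\mathbb Z)$ for $t>1$. For $u\ge0$ and $v>0$ put $H(u,v)=vS(u/v)$, and put $H(u,0)=0$. Then $H$ is continuous, and
\begin{equation}\label{eq:H1}
H(u,v)=u\ \text{ if }u\le v,\qquad 0\le H(u,v)\le\min\{u,3v/2\}.
\end{equation}
For $t>1$ we have $tS'(t)=\pm\frac12$, with sign changes only at the points $t=\exp(k)$, $k\in\mathbb N$. Since $\partial_uH=S'(t)$ and $\partial_vH=S(t)-tS'(t)$ at $t=u/v$, away from the breakpoints we have
\begin{equation}\label{eq:H2}
\tfrac12\min\{u,v\}\le u|\partial_uH|\le\min\{u,v\},\qquad 0\le\partial_vH\le2.
\end{equation}

For $\theta\in(0,1/2)$, let $\cC\subset[0,1]$ be the Cantor set obtained by repeatedly replacing each interval by its two end subintervals of relative length $\theta$. Its dimension $s=\log2/\log(1/\theta)$ tends to $1$ as $\theta\to1/2$. Put $D(t)=\dist(t,\cC)$.

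Given $m\ge2$, exponents $p_1,\dots,p_m\in(0,1]$ and $R\ge2$, write $u_j=D(x_j)^{p_j}$ and $\phi(z)=\min\{1,(Rz-1)_+\}$, and define
\begin{equation}\label{eq:f}
f(\bx)=1+\Bigl(1-\frac{1-z}{R}\Bigr)u_m+\sum_{j<m}H\bigl(u_j,R\phi(z)u_m\bigr).
\end{equation}
We use two versions. In \emph{version I}, $m=d$ and $z=1$. In \emph{version II}, $m=d-1$ and $z=x_d$. In both we put $\gamma=\sum_{j\le m}1/p_j$, and we have
\begin{equation}\label{eq:sandwich}
1+u_m/2\le f\le f_0:=1+\sum_{j\le m}u_j.
\end{equation}

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:slab}}

Three lemmas record the analytic properties of the construction. They are proved in Appendix~\ref{app:construction}.

\begin{lemma}[Cantor geometry]\label{lem:cantor}
Let $I\subseteq[0,1]$ be an interval of positive length. With constants depending only on $\theta$, the following hold.
\begin{enumerate}
\item[(i)] $|\{t\in I:D(t)\le r|I|\}|\lesssim r^{1-s}|I|$ for $0<r\le1$. For $I=[0,1]$ the reverse bound also holds.
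\item[(ii)] There is an interval $I'\subseteq I$ with $|I'|\gtrsim|I|$ on which $D$ is affine with slope $\pm1$ and $D\gtrsim|I|+\sup_ID$.
\end{enumerate}
\end{lemma}

\begin{lemma}[One-dimensional sections]\label{lem:section}
Let $g=H(D^p,v)$ with $p\in(0,1]$ and $v\ge0$. For an interval $I$ of positive length, put $\bar D=\sup_ID$ and $w=\min\{\bar D^p,v\}|I|/\bar D$. Then $I$ contains an interval of length $\gtrsim|I|$ on which $g$ is monotone with $|g'|\gtrsim w/|I|$, and
\[
\Osc(g,I)\le3w\lesssim[g]_I.
\]
The constants depend only on $\theta$ and $p$. The choice $v=1$ gives $g=D^p$.
\end{lemma}

\begin{lemma}[Verifying SID and LNE]\label{lem:sid}
For every $R\ge2$, both versions of $f$ satisfy \eqref{eq:kappa} for some $\kappa>0$.
\end{lemma}

The next proposition follows the empirical tree along every path that meets the set
\[
Z_n=\{\bx:D(x_j)\le1/n\text{ for all }j\le m\}.
\]
For a cell $A$, put $e_j(A)=\ell_j(A)^{p_j}$ for $j\le m$, and $e(A)=\max_{j\le m}e_j(A)$.

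\begin{proposition}[Shape of the CART cells]\label{prop:path}
Fix $R$ large enough in terms of $d$, $\theta$ and the $p_j$. For all large $n$, on $\cE_n$, and for all $\delta\in[\delta_0,1]$, every node $A$ of $\cT_\delta$ that contains a point $\bx\in Z_n$ satisfies
\begin{equation}\label{eq:shape}
e_j(A)\asymp e(A)\gtrsim\delta^{1/(2+\gamma)}\quad(j\le m),\qquad
|A|\asymp e(A)^\gamma,\qquad \mu_A-f(\bx)\gtrsim e(A).
\end{equation}
In version II, $\ell_d(A)=1$. If $A$ is a leaf, then $e(A)\asymp\delta^{1/(2+\gamma)}$. Finally, there is a constant $C_1\ge1$ such that $\overline Y_A-f(\bx)\gtrsim e(A)$ whenever $\delta\ge C_1\delta_0$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:section}, there is $c_1\in(0,1]$, not depending on $R$, such that $[D^{p_j}]_I\ge c_1|I|^{p_j}$ whenever $\sup_ID\le2|I|$. Put $a=c_1^2/16$. Call a cell \emph{round} if it meets $Z_n$, has $\ell_j\ge1/n$ and $e_j\ge ae$ for all $j\le m$, and, in version II, has $\ell_d=1$.

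The root is round. On a round cell, $\sup_{A_j}D\le2\ell_j$ for $j\le m$. Hence $0\le u_j\le2e_j$ on the cell, and also $|A|\asymp e^\gamma$.

\paragraph{Step 1: On round cells, $f$ is close to $f_0$.}
By \eqref{eq:H1}, the sum in \eqref{eq:f} equals $\sum_{j<m}u_j$ unless $z<2/R$ or $Ru_m<2e$. The second condition forces $D(x_m)\le(2/(aR))^{1/p_m}\ell_m$. By Lemma~\ref{lem:cantor}(i) and \eqref{eq:sandwich},
\[
\Bigl(\frac1{|A|}\int_A(f-f_0)^2\Bigr)^{1/2}
\le\frac{2e}{R}+2de\Bigl(\frac2R+C\Bigl(\frac2{aR}\Bigr)^{(1-s)/p_m}\Bigr)^{1/2}
\le\frac{c_1e}{10}
\]
for $R$ large. Write $\Delta^0$ for the impurity decrease of $f_0$. By \eqref{eq:haar}, the quantities $(\Delta/|A|)^{1/2}$ and $(\Delta^0/|A|)^{1/2}$ differ by at most $c_1e/10$ for every split of $A$. Since $f_0$ is additive, \eqref{eq:marginal} now gives
\begin{equation}\label{eq:signal}
\bigl(\Delta_{\max}(A)/|A|\bigr)^{1/2}\ge0.9\,c_1e.
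\end{equation}

\paragraph{Step 2: Splits preserve roundness.}
Suppose that $\cT_\delta$ splits a round cell $A$ along coordinate $j$. Let $B$ be a child meeting $Z_n$, and put $\pi=|B|/|A|$. The split is competitive, so
\[
(\Delta^0/|A|)^{1/2}\ge(0.9/\sqrt2-0.1)\,c_1e(A)\ge c_1e(A)/2.
\]
In particular $j\le m$, because $f_0$ depends on no other coordinate. The left-hand side is at most $2\sqrt\pi\,e_j(A)$. Therefore $\pi e_j(A)^2\ge ae(A)^2$, and
\[
e_j(B)=\pi^{p_j}e_j(A)\ge\pi e_j(A)\ge ae(A).
\]
The other sides are unchanged, so $ae(A)\le e_k(B)\le e(A)$ for all $k\le m$.

Moreover, $\delta/2\le\Delta\le|A|\Osc(A)^2\lesssim e(A)^{2+\gamma}$, so $e(B)\gtrsim\delta^{1/(2+\gamma)}$. Every side of $B$ has length at least $|B|\gtrsim\delta^{\gamma/(2+\gamma)}$, which exceeds $1/n$ for large $n$. Thus $B$ is round. Induction proves all the assertions about side lengths and volume, except the upper bound on $e(A)$ at a leaf. That bound follows from \eqref{eq:signal} and $\Delta_{\max}(A)\le2\delta$.

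\paragraph{Step 3: The bias dominates the noise.}
By \eqref{eq:sandwich} and Lemma~\ref{lem:cantor}(ii), $\mu_A-1\gtrsim e_m(A)\asymp e(A)$. Since $p_j\ge1/\gamma$, every $\bx\in Z_n$ has $f(\bx)-1\le dn^{-1/\gamma}=o(\delta_0^{1/(2+\gamma)})$. This completes \eqref{eq:shape}. Finally, by \eqref{eq:cert},
\[
|\overline Y_A-\mu_A|\lesssim\tau e(A)^{-\gamma/2}\lesssim(\delta_0/\delta)^{1/2}e(A).
\]
This is less than half of $\mu_A-f(\bx)$ once $\delta/\delta_0$ exceeds a large constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Relabel the coordinates so that the maximum defining $\gamma^*$ is attained at $k=d$. Take version I with $p_d=\alpha_d$ and $p_j=\beta_j$ for $j<d$, so that $\gamma=\gamma^*$. Choose $\theta$ with $(1-s)(d+2/\alpha_d)<\eta$, and then choose $R$ as in Proposition~\ref{prop:path}. Set
\[
Z=\cC^d,\qquad G=\{\bx:D(x_d)^{\alpha_d}\le M_0D(x_j)^{\alpha_j}\text{ for all }j<d\},\qquad G_n=G\cap Z_n.
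\]
The dimension of $Z$ is $ds\ge d-\eta$. Since $\cC$ is a null set, $|G|\ge1-\eta$ for a large enough constant $M_0\ge1$.

Lemma~\ref{lem:sid} gives SID and LNE. By \eqref{eq:H2}, $f$ is a Lipschitz function of $(u_1,\dots,u_d)$. It is therefore uniformly $p_j$-H\"older in coordinate $j$, which gives the hyperplane condition.

Now let $\bx\in G$, and move to $\by$ one coordinate at a time, with coordinate $d$ last. Put $v=RD(x_d)^{\alpha_d}$. If $v=0$, the moves in coordinates $j<d$ do not change $f$. Otherwise $D(x_j)>0$, and by \eqref{eq:H1} and Lemma~\ref{lem:section} the $j$th move changes $f$ by at most
\[
3v\min\Bigl\{1,\frac{|y_j-x_j|}{D(x_j)}\Bigr\}\le3v\,\frac{|y_j-x_j|^{\alpha_j}}{D(x_j)^{\alpha_j}}\le3RM_0|y_j-x_j|^{\alpha_j}.
\]
The last move changes $f$ by $O(|y_d-x_d|^{\alpha_d})$. This proves (i) and (ii).

The set $G_n$ contains every $\bx$ with $D(x_d)\le n^{-2/\alpha_d}$ and $n^{-2}<D(x_j)\le n^{-1}$ for $j<d$. By Lemma~\ref{lem:cantor}(i), $|G_n|\gtrsim n^{-(1-s)(d-1+2/\alpha_d)}$, so $|G_n|\ge n^{-\eta}$ for large $n$. Proposition~\ref{prop:path} gives \eqref{eq:lower}.
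\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slab}]
Take version II with $p_{d-1}=1$ and $p_j=\beta$ for $j<d-1$. Choose $\theta$ with $d(1-s)<\eta$, choose $R$ as in Proposition~\ref{prop:path}, and put $r_0=1/(2R)$. The function $f$ is Lipschitz in $(u_1,\dots,u_{d-1},x_d)$, hence $\beta$-H\"older. On $\{x_d\le1/R\}$ it equals $1+(1-(1-x_d)/R)D(x_{d-1})$, which is Lipschitz.

Set $Z=\cC^{d-1}\times[0,r_0]$ and $G_n=G\cap Z_n$. Then $Z$ has dimension $(d-1)s+1$, and $|G_n|\gtrsim n^{-(d-1)(1-s)}$. Lemma~\ref{lem:sid} and Proposition~\ref{prop:path} complete the proof.
\end{proof}

\section{Lower bounds for arbitrary stopping rules}

Theorems~\ref{thm:lower} and~\ref{thm:slab} concern MID thresholds above the noise level. One might hope that a smaller threshold, or pruning, does better. But the ancestors of the MID leaf have too much bias, and its descendants have too few observations. The next theorem makes this rigorous.

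\begin{theorem}[No stopping rule improves the exponent]\label{thm:any}
Let $f$, $\gamma$ and $G_n$ be those constructed for Theorem~\ref{thm:lower} or Theorem~\ref{thm:slab}. Let $\xi\sim\mathcal N(0,\sigma^2)$ be independent of $\bX$, with $\sigma>0$, and put $\eps_n=(\log n/n)^{1/(2+\gamma)}$. There are $c,C>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item[(i)] For honest CART with any stopping rule, and for every $\bx\in G_n$,
\[
\P\bigl\{|\hat f(\bx)-f(\bx)|\ge c\,\eps_n/\sqrt{\log n}\bigr\}\ge1/2.
\]
\item[(ii)] With probability at least $\exp\{-C(\log\log n)^{2d+2}\}$, every node $A$ of the full tree that contains $\bzero$ satisfies
\[
\overline Y_A-f(\bzero)\ge c\,\eps_n/\log^2n.
\]
\end{enumerate}
Consequently, for ordinary or honest CART with any stopping rule, and for every $q>0$,
\[
\E\bigl[|\hat f(\bzero)-f(\bzero)|^q\bigr]\ge n^{-q/(2+\gamma)-o(1)}.
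\]
\end{theorem}

The proof is in Appendix~\ref{app:any}.

\begin{remark}[Ordinary versus honest trees]
Without honesty, a large variance is not enough for a lower bound, since an oracle could select a noisy average that happens to be accurate. Part (ii) excludes this by controlling the whole noise-driven part of the path. We show that a single observation with large noise near $\bzero$ prevents every other split from cutting close to $\bzero$, until that observation is isolated in a leaf. The relevant event has probability $n^{-o(1)}$, which suffices to determine the exponent of the risk.
\end{remark}

\section{Spatial adaptation at most points}

The slow rate occurs on a set of volume at least $n^{-\eta}$. Our last result shows that it cannot occur on a fixed fraction of the smooth points.

\begin{theorem}[Local rates outside a small set]\label{thm:most}
Assume SID. Let $\ba\in(0,1]^d$ and $L,\eta>0$, and let $G$ be the set of points at which $f$ is pointwise $(\ba,L)$-H\"older. There is $C$, depending only on $d,K,L,\lambda,\eta$, such that on $\cE_n$, for all $\delta\in[\delta_0,1]$,
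\[
\Bigl|\Bigl\{\bx\in G:|\hat f_\delta(\bx)-f(\bx)|>C(\log n)^C\delta^{1/(2+\gamma(\ba))}\Bigr\}\Bigr|\le\eta.
\]
If LNE also holds, the factor $(\log n)^C$ can be dropped, with $C$ depending also on $\rho$.
\end{theorem}

No smoothness is assumed outside $G$. The difficulty is that splits caused by the rough part of a cell also cut through its smooth part. The following lemma limits the number of such splits. It says that each of them forces the tree, within a few generations, to make progress in separating the two parts, and the total progress is bounded.

\begin{lemma}[Packing of unnecessary splits]\label{lem:packing}
Assume SID, and consider a finite tree whose splits are competitive. Fix a measurable set $E$, a coordinate $j$ and $\omega>0$, and put $q_A=|E\cap A|/|A|$. Let $\cS$ be a set of nodes $A$ such that
\begin{enumerate}
\item[(i)] $A$ is split along $j$, and $|\mu_{A^-}-\mu_{A^+}|\ge2\omega$;
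\item[(ii)] $E\cap A$ is a union of segments in direction $j$ that span $A$, and $f$ oscillates by at most $\omega$ on each of them.
\end{enumerate}
Then
\[
\sum_{A\in\cS}q_A^2\min\{|A^-|,|A^+|\}\le32\lambda^{-3}.
\]
\end{lemma}

The lemma and the theorem are proved in Appendix~\ref{app:most}.

\begin{remark}[Related work]
The lemma is a packing estimate of Carleson type. Its proof combines the Haar expansion associated with a tree \citep{donoho1997,klusowski2024} with the geometric decay of variance under SID. \citet{chi2022} and \citet{mazumder2023} use that decay to bound the global risk. Here it is used to bound the covariance between $f$ and the indicator of the smooth region.
\end{remark}

\section{Discussion}

The hyperplanes in the smoothness assumption of \citet{xu2026} reflect a real feature of greedy splitting. For a guarantee at every point, they can be dispensed with in one coordinate and no more. For a guarantee at most points, they can be dispensed with entirely, along with all structural assumptions other than SID. By Remark~\ref{rem:moments}, integrated risks behave like the first kind of guarantee.

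Some questions remain. We do not claim that the exponent in Theorem~\ref{thm:slab} is the worst possible under neighborhood smoothness. For ordinary CART with oracle stopping, we bound the risk at one point, and we do not know whether the bound holds with constant probability. Finally, the proof of Lemma~\ref{lem:packing} uses the independence of the covariates, and its extension to dependent designs is open.

\appendix

\section{Proofs for the construction}\label{app:construction}

We start with an elementary bound. If $g$ is absolutely continuous and monotone with $|g'|\ge\Lambda$ on an interval $J\subseteq I$, then
\begin{equation}\label{eq:cusum}
[g]_I\ge\frac{\Lambda|J|^2}{8|I|}.
\end{equation}
To see this, let $\Phi(b)=\int_{\inf I}^b(g-\bar g_I)$. The split at $b$ has $\bar g_{I^-}-\bar g_{I^+}=\Phi(b)/(\pi(1-\pi)|I|)$, so $[g]_I\ge2\sup|\Phi|/|I|$. If $J=[t-h,t+h]$, then
\[
4\sup|\Phi|\ge|\Phi(t+h)-2\Phi(t)+\Phi(t-h)|=\Bigl|\int_t^{t+h}\bigl(g(y)-g(y-h)\bigr)\,dy\Bigr|\ge\Lambda h^2.
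\]

\begin{proof}[Proof of Lemma~\ref{lem:cantor}]
(i) Level $k$ of the construction consists of $2^k$ disjoint intervals of length $\theta^k$. Choose $l\ge k$ with $\theta^{k+1}<|I|\le\theta^k$ and $\theta^{l+1}<r|I|\le\theta^l$. At most five level-$k$ intervals come within distance $\theta^k$ of $I$. Every point of the set in question is within $\theta^l$ of a level-$l$ interval contained in one of these. The measure of the set is therefore at most $15\cdot2^{l-k}\theta^l\asymp r^{1-s}|I|$. For the reverse bound, $\{D\le r\}$ contains all intervals of the first level whose length is at most $r$.

(ii) By (i), there are a constant $r\in(0,1/2)$ and a point $y$ in the middle third of $I$ with $D(y)>r|I|$. Let $I'$ be the interval of length $r|I|/2$ that starts at $y$ and points toward a nearest point of $\cC$. On $I'$ the function $D$ is affine with slope $\pm1$ and is at least $D(y)/2$. Finally, $|I|+\sup_ID\le(1+2/r)D(y)$.
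\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:section}]
Assume $v>0$, since otherwise $g=0$. If $|I|\ge\bar D/2$, then \eqref{eq:H1} gives $\Osc(g,I)\le\frac32\min\{\bar D^p,v\}\le3w$. If $|I|<\bar D/2$, then $D\ge\bar D/2$ on $I$, and \eqref{eq:H2} gives $|g'|\le2w/|I|$ almost everywhere. This proves the oscillation bound.

On the interval $I'$ of Lemma~\ref{lem:cantor}(ii) we have $D\asymp\bar D$, so \eqref{eq:H2} gives
\[
|g'|\ge\frac{p\min\{D^p,v\}}{2D}\gtrsim\frac w{|I|}.
\]
On $I'$, the function $\log(D^p/v)$ is monotone and its range has bounded length. The sign of $g'$ changes only where this function is an integer, hence a bounded number of times. So $g$ is monotone on a subinterval of length $\gtrsim|I|$, and \eqref{eq:cusum} gives $[g]_I\gtrsim w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sid}]
Fix a cell $A$ of positive volume and put $\Sigma=(\Delta_{\max}(A)/|A|)^{1/2}$. We must show that $\Osc(A)\lesssim\Sigma$. Constants may depend on $R$.

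\paragraph{Step 1: Coordinate $m$.}
With the other coordinates fixed, \eqref{eq:H2} shows that $f$ is an increasing function of $u_m$ with slope in $[1/2,1+2dR]$. The same is then true of the average $f_{A,m}$. Apply \eqref{eq:cusum} to $f_{A,m}$ on the subinterval of $A_m$ that Lemma~\ref{lem:section} provides for $u_m$. With \eqref{eq:marginal}, this gives $\Osc(u_m,A_m)\lesssim\Sigma$.

\paragraph{Step 2: The coordinate $z$ in version II.}
With the other coordinates fixed, $f$ is nondecreasing in $z$, with slope in $[u_m/R,(1+2dR^2)u_m]$. Let $\bar u$ be the average of $u_m$ over $A_m$. Then $f_{A,d}$ has slope at least $\bar u/R$, and \eqref{eq:cusum} gives $\bar u\,\ell_d(A)\lesssim\Sigma$.

\paragraph{Step 3: The remaining coordinates.}
Freeze $x_m$ at a point of $A_m$ where $u_m$ is at most its average. In version II, then freeze $z$ at any point of $A_d$. By Steps 1 and 2, this changes $f$ by $O(\Sigma)$ uniformly on $A$. The resulting function is a constant plus $\sum_{j<m}g_j(x_j)$, where $g_j=H(D^{p_j},v)$ for some $v\ge0$.

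Since $[\,\cdot\,]_{A_j}$ is a seminorm that vanishes on constants and is dominated by the supremum norm,
\[
[g_j]_{A_j}\le[f_{A,j}]_{A_j}+O(\Sigma)\lesssim\Sigma.
\]
Lemma~\ref{lem:section} gives $\Osc(g_j,A_j)\lesssim\Sigma$. Summing over $j$ gives $\Osc(A)\lesssim\Sigma$.
\end{proof}

\section{Proofs for arbitrary stopping rules}\label{app:any}

Throughout this appendix, $n$ is large, $\delta=C_1\delta_0$ and $\eps=\eps_n\asymp\delta^{1/(2+\gamma)}$. On $\cE_n$, Proposition~\ref{prop:path} shows that the leaf $A^*$ of $\cT_\delta$ containing a given $\bx\in Z_n$ satisfies
\begin{equation}\label{eq:count}
n|A^*|\asymp n\eps^\gamma=\eps^{-2}\log n.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:any}(i)}

Condition on a first sample in $\cE_n$. The selected node $A$ is then fixed, and either $A\supseteq A^*$ or $A\subset A^*$. Let $N'$ be the number of observations of the second sample in $A$.

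Suppose that $A\supseteq A^*$. Then $\mu_A-f(\bx)\gtrsim\eps$ by \eqref{eq:shape}. With probability at least $3/4$ we have $N'\ge n|A^*|/2$. Given $N'\ge1$, the prediction has mean $\mu_A$ and variance $O(1/N')$. By \eqref{eq:count} and Chebyshev's inequality, it is then within $O(\eps/\sqrt{\log n})$ of $\mu_A$ with conditional probability at least $3/4$. In that case the error is $\gtrsim\eps$.

Suppose that $A\subset A^*$. By Markov's inequality, $N'\le4n|A^*|$ with probability at least $3/4$. If $N'=0$, the error is $f(\bx)\ge1$. Otherwise, given the second design, the prediction is Gaussian with standard deviation $\sigma/\sqrt{N'}\gtrsim\eps/\sqrt{\log n}$. Whatever its mean, it is at distance at least $c\eps/\sqrt{\log n}$ from $f(\bx)$ with conditional probability at least $3/4$.

In both cases the overall probability is at least $\frac9{16}(1-1/n)\ge\frac12$.\qed

\subsection{Proof of Theorem~\ref{thm:any}(ii)}

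We take $\sigma=1$. For general $\sigma$, multiply $\Lambda$ and $M$ below by $\sigma$.

Let $A^*$ be the leaf of $\cT_\delta$ containing $\bzero$. Put $h_j=C\eps^{1/p_j}$ for $j\le m$, and $h_d=1$ in version II, with $C$ chosen so that $ch_j\le\ell_j(A^*)\le h_j$ on $\cE_n$. Define
\[
\Omega=\prod_j[0,h_j],\qquad r_j=\frac{h_j}{\log^2n},\qquad
\mathcal A=\Bigl\{\prod_j[0,t_j]:r_j<t_j\le h_j\Bigr\}.
\]
Then $A^*\in\mathcal A$ on $\cE_n$. Also $n|\Omega|\asymp\eps^{-2}\log n$, and $\Osc(\Omega)\lesssim\eps$ by \eqref{eq:sandwich}. Call a split $(A,j,b)$ of $A\in\mathcal A$ \emph{deep} if $b\le r_j$. If a split is not deep, its child containing $\bzero$ is again in $\mathcal A$.

\paragraph{Step 1: The design.}
Let $\bX_*$ be the observation in $\Omega$ with the smallest first coordinate. Let $\mathcal D$ be the event that
\begin{itemize}
\item $\bX_*$ exists and lies in $\prod_j[0,r_j/2]$;
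\item the count bound of Lemma~\ref{lem:conc}(ii) holds;
\item for each $j$, the $j$th coordinates of the observations are distinct, and none is within $n^{-3}$ of $0$ or of $r_j$.
\end{itemize}
The first coordinate of $\bX_*$ is at most $r_1/2$ with probability tending to one. Given this, its other coordinates are independent and uniform on the sides of $\Omega$. The last two conditions fail with probability $O(1/n)$. Hence $\P\{\mathcal D\}\gtrsim(\log n)^{-2d}$.

From now on we condition on a design in $\mathcal D$. Any cell $B$ of volume $\gtrsim\prod_jr_j$ then has $N(B)=(1+o(1))n|B|$, uniformly, and this count grows polynomially in $n$.

\paragraph{Step 2: Deep splits see little noise.}
Let $\mathcal B$ consist of the cells with a vertex at $\bzero$, together with the children of deep splits. We claim that a standard Gaussian vector $\zeta\in\mathbb R^n$ satisfies, with probability at least $3/4$,
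\begin{equation}\label{eq:lil}
\Bigl|\sum_{i:\bX_i\in B}\zeta_i\Bigr|\le\Lambda\sqrt{N(B)}\quad\text{for all }B\in\mathcal B,\qquad\Lambda=C\sqrt{\log\log n}.
\end{equation}

The child $A^+$ of a deep split along $j$ is a disjoint union of two boxes. Each has a vertex at the point whose $j$th coordinate is $r_j$ and whose other coordinates vanish. It therefore suffices to treat boxes $B$ with one of $d+1$ fixed vertices, lying in a fixed orthant at that vertex.

If $N(B)\ge1$, all sides of $B$ have length at least $n^{-3}$. Round these lengths up to powers of two, keeping the vertex, and intersect with the cube. This gives a box $Q\supseteq B$ from a fixed list of $O(\log^dn)$ boxes, with $|Q|\le2^d|B|$. The count bound gives $N(Q)\le C_2(N(B)+\log n)$ for a constant $C_2$. For each $Q$ in the list, the following two bounds hold with probability $1-O((\log n)^{-d-1})$.
\begin{itemize}
\item Every box in $Q$ has noise sum $O(\sqrt{N(Q)\log\log n})$. Indeed, boxes form a VC class, so the supremum of the absolute sums has mean $O(\sqrt{N(Q)})$ by Dudley's entropy bound. It is a $\sqrt{N(Q)}$-Lipschitz function of $\zeta$, so it exceeds its mean by $t\sqrt{N(Q)}$ with probability at most $\exp(-t^2/2)$ \citep[Chapters~5 and~13]{boucheron2013}.
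\item If $N(Q)\le2C_2\log n$, every box $B\subseteq Q$ has noise sum $O(\sqrt{N(B)\log\log n})$. This is a union bound over the $O(\log^{2d}n)$ sets of observations that such boxes cut out.
\end{itemize}
The first bound gives \eqref{eq:lil} when $N(B)\ge\log n$, and the second when $N(B)<\log n$.

\paragraph{Step 3: Shift the noise.}
Let $\mathcal Q$ be the family of boxes $\prod_j[0,2^{k_j}r_j]\subseteq\Omega$ with integers $k_j\ge0$. It has $O((\log\log n)^d)$ members. Identify functions with their vectors of values at the design points, and put
\[
M=(\log\log n)^{d+1},\qquad
w'=2^{d+1}\Lambda\sum_{Q\in\mathcal Q}\frac{\one_Q}{\sqrt{N(Q)}},\qquad
w=M\one_{\{\bX_*\}}+w'.
\]
Then $\|w'\|_2\lesssim(\log\log n)^{d+1/2}=o(M)$.

Let $\mathcal F$ be the event that $\zeta=\xi-w$ satisfies \eqref{eq:lil}, where $\xi$ is the noise vector. This event has probability at least $3/4$ under the law $\mathcal N(w,I)$. The likelihood ratio of that law with respect to $\mathcal N(0,I)$ has second moment $\exp(\|w\|_2^2)$. By the Cauchy--Schwarz inequality, under the true law,
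\[
\P\{\mathcal F\mid\text{design}\}\ge\tfrac9{16}\exp(-\|w\|_2^2)\ge\exp(-2M^2).
\]
Hence $\P\{\mathcal D\cap\mathcal F\cap\cE_n\}\ge c(\log n)^{-2d}\exp(-2M^2)-1/n\ge\exp(-3M^2)$. We work on this intersection.

\paragraph{Step 4: All cells in $\mathcal A$ overestimate $f(\bzero)$.}
Each $A\in\mathcal A$ contains some $Q\in\mathcal Q$ with $|Q|\ge2^{-d}|A|$, and so with $N(Q)\ge2^{-d-1}N(A)$. The entries of $w$ are nonnegative, so their sum over $A$ is at least $2^{d+1}\Lambda\sqrt{N(Q)}\ge\Lambda\sqrt{N(A)}$. By \eqref{eq:lil}, the sum of $\xi=\zeta+w$ over $A$ is nonnegative.

By \eqref{eq:sandwich} and Lemma~\ref{lem:cantor}(ii), $f-1\gtrsim r_m^{p_m}$ on a subcell of $A$ of comparable volume. This subcell holds a fixed fraction of the observations in $A$. Since $f\ge1=f(\bzero)$ everywhere,
\[
\overline Y_A-f(\bzero)\gtrsim r_m^{p_m}\gtrsim\eps/\log^2n.
\]

\paragraph{Step 5: The path leaves $\mathcal A$ only by isolating $\bX_*$.}
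Consider a deep split of $A\in\mathcal A$ whose children have counts $N^-,N^+\ge1$. Then $n\widehat\Delta=\langle\chi,Y\rangle^2$, where $Y$ is the response vector and
\[
\chi=\sqrt{\frac{N^-N^+}{N(A)}}\Bigl(\frac{\one_{A^-}}{N^-}-\frac{\one_{A^+}}{N^+}\Bigr)
\]
is a unit vector. Since $|A^-|\le|\Omega|/\log^2n$, we have $N^-\lesssim1/(\eps^2\log n)$, and hence
\[
|\langle\chi,f\rangle|\le\sqrt{N^-}\Osc(\Omega)=o(1).
\]
Also $|\langle\chi,\zeta\rangle|\le2\Lambda$ by \eqref{eq:lil}, and $|\langle\chi,w'\rangle|=o(M)$. Therefore, uniformly over deep splits,
\[
(n\widehat\Delta)^{1/2}=M|\chi(\bX_*)|+o(M).
\]

If $\bX_*$ shares its child with another observation, then $|\chi(\bX_*)|\le1/\sqrt2$. On the other hand, the split along coordinate $1$ at $\bX_*$ is deep, isolates $\bX_*$, and has $|\chi(\bX_*)|=1-o(1)$. So if CART selects a deep split, $\bX_*$ is alone in its child.

That child is $A^-$. Otherwise $b<r_j/2$, and $A^+$ would contain half of the box $\prod_k[0,r_k]$, which holds many observations. Thus $A^-$ contains $\bzero$ and is a leaf of the full tree. By \eqref{eq:lil}, its only response is at least $f(\bzero)+M-\Lambda$.

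\paragraph{Step 6: Conclusion.}
Every node containing $\bzero$ is an ancestor of $A^*$, a member of $\mathcal A$, or the leaf found in Step 5. Proposition~\ref{prop:path}, Step 4 and Step 5 give the required bound in these three cases.\qed

\section{Proofs for spatial adaptation at most points}\label{app:most}

\begin{proof}[Proof of Lemma~\ref{lem:packing}]
Extend the tree indefinitely by competitive splits, using a midpoint split whenever $V(A)=0$. Let $\psi_A$ be the Haar function of the split at $A$, and let $\mathcal G_k(A)$ be the set of descendants $k$ generations below $A$, with $\mathcal G_0(A)=\{A\}$. Put $\nu=(1-\lambda/2)^{1/2}$, so that $1-\nu\ge\lambda/4$. By SID and \eqref{eq:haar},
\begin{equation}\label{eq:decay}
\sum_{B\in\mathcal G_k(A)}\langle f,\psi_B\rangle^2\le\sum_{B\in\mathcal G_k(A)}V(B)\le\nu^{2k}V(A).
\end{equation}

\paragraph{Step 1: A covariance bound.}
Define
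\[
\Gamma(A)=\int_A(f-\mu_A)\one_E,\qquad
W(A)=\sum_{k\ge0}\nu^k\sum_{B\in\mathcal G_k(A)}\langle\one_E,\psi_B\rangle^2.
\]
By \eqref{eq:decay}, the Haar expansion of $f-\mu_A$ converges to it in $L^2(A)$. Hence $\Gamma(A)=\sum_k\sum_{B\in\mathcal G_k(A)}\langle f,\psi_B\rangle\langle\one_E,\psi_B\rangle$. The Cauchy--Schwarz inequality with weights $\nu^{-k}$ and $\nu^k$ gives
\begin{equation}\label{eq:cov}
\Gamma(A)^2\le\frac{V(A)W(A)}{1-\nu}.
\end{equation}
The $\psi_B$ are orthonormal and have mean zero, and $\one_E$ has variance at most $1/4$. By Bessel's inequality,
\begin{equation}\label{eq:bessel}
\sum_AW(A)\le\frac1{4(1-\nu)}.
\end{equation}

\paragraph{Step 2: Each split in $\cS$ creates covariance.}
Let $A\in\cS$, $v=\min\{|A^-|,|A^+|\}$ and $t=|\mu_{A^-}-\mu_{A^+}|$. By (ii), $q_{A^-}=q_{A^+}=q_A$, and the averages of $f\one_E$ over the two children differ by at most $q_A\omega$. Now $\Gamma(A^\pm)/|A^\pm|$ is the average of $f\one_E$ over $A^\pm$ minus $q_A\mu_{A^\pm}$. By (i),
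\[
\frac{|\Gamma(A^-)|+|\Gamma(A^+)|}{v}\ge q_A(t-\omega)\ge\frac{q_At}2.
\]
On the other hand, $V(A^-)+V(A^+)\le V(A)\le2\Delta/\lambda\le2vt^2/\lambda$. By \eqref{eq:cov} and the Cauchy--Schwarz inequality,
\[
\frac{q_A^2t^2v^2}{4}\le\frac{2vt^2}{\lambda(1-\nu)}\bigl(W(A^-)+W(A^+)\bigr).
\]
Divide by $vt^2/4$, sum over $\cS$ and apply \eqref{eq:bessel}. The sum in the lemma is then at most $2/(\lambda(1-\nu)^2)\le32/\lambda^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:most}]
We may assume $\eta<1$. The set $G$ is closed, since its defining inequality passes to limits. Work on $\cE_n$, and put $\gamma=\gamma(\ba)$, $\eps=\delta^{1/(2+\gamma)}$ and $\omega=2L\eps$. By \eqref{eq:cert} and SID, every leaf $A$ of $\cT_\delta$ satisfies
\begin{equation}\label{eq:leaferror}
\int_A(\hat f_\delta-f)^2\le V(A)+\tau^2\le3\delta/\lambda.
\end{equation}
An internal node $A$ at depth $k$ has $\delta/2\le V(A)\lesssim(1-\lambda/2)^kK^2$. So the depth of $\cT_\delta$ is at most $C_3\log n$ for a constant $C_3\ge1$.

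\paragraph{Step 1: Remove the weak splits.}
Form $\cT'$ from $\cT_\delta$ by deleting the descendants of every node whose split has $|\mu_{A^-}-\mu_{A^+}|<2\omega$. Each new leaf $A$ has $V(A)\le2\Delta/\lambda\le2\omega^2|A|/\lambda$, and each deleted split reduces the total of $V$ by at least $\delta/2$. Hence the number of leaves of $\cT_\delta$ that are not leaves of $\cT'$ is $O(\omega^2/\delta)=O(\eps^{-\gamma})$.

\paragraph{Step 2: Apply the packing lemma.}
Fix $j$, and put $\iota=\eta/(10d)$. Divide $[0,1]$ into grid intervals of length $h=1/\lceil\eps^{-1/\alpha_j}\rceil\ge\eps^{1/\alpha_j}/2$. Let $E$ be the union of the segments in direction $j$ that meet $G$ and project onto an open grid interval. This is a Borel set, and $f$ oscillates by at most $2Lh^{\alpha_j}\le\omega$ on each of these segments.

Let $\cS$ consist of the internal nodes $A$ of $\cT'$ that are split along $j$, have $A_j$ inside an open grid interval, and have $q_A\ge\iota$. Write $\pi_A=\min\{|A^-|,|A^+|\}/|A|$. Lemma~\ref{lem:packing} gives
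\begin{equation}\label{eq:packed}
\sum_{A\in\cS}\pi_A|A|\le32\lambda^{-3}\iota^{-2}.
\end{equation}

\paragraph{Step 3: Discard a small set.}
Put $k_0=64(\lambda\iota)^{-3}$ and $\pi_0=\iota/(C_3\log n)$. Under LNE, put $\pi_0=\kappa/2$ instead. At each split, designate one child of minimal volume as the smaller one. Discard the points $\bx\in G$ for which any of the following holds.
\begin{enumerate}
\item[(a)] The coordinate $x_j$ is within $\iota h$ of a grid point.
\item[(b)] $\bx\in E$, and some node containing $\bx$ has $q_A<\iota$.
\item[(c)] The path of $\bx$ enters a child with less than a fraction $\pi_0$ of its parent's volume.
\item[(d)] $\sum_{A\in\cS:\,\bx\in A}\bigl(\pi_A+\one\{\bx\text{ is in the smaller child of }A\}\bigr)>k_0$.
\end{enumerate}
Case (a) has volume at most $2\iota$. Case (b) has volume at most $\iota$, because the maximal nodes with $q_A<\iota$ are disjoint. Case (c) has volume at most $\pi_0$ per level, hence at most $\iota$ in total, and under LNE it is empty by \eqref{eq:balance}. The sum in (d) has integral $2\sum_{\cS}\pi_A|A|$, so case (d) has volume at most $\iota$ by \eqref{eq:packed} and Markov's inequality. Over all $j$, we discard volume at most $5d\iota=\eta/2$.

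\paragraph{Step 4: The remaining points lie in large leaves.}
Follow the path in $\cT'$ of a remaining point $\bx\in G$. If $\ell_j$ ever drops to $\iota h$ or below, then at the first such node $\ell_j\ge\pi_0\iota h$, because (c) fails. From that node on, every split along $j$ belongs to $\cS$, because (a) and (b) fail.

Since (d) fails, at most $k_0$ of these splits send $\bx$ to the smaller child, and each of them multiplies $\ell_j$ by at least $\pi_0$. Each of the others multiplies $\ell_j$ by $1-\pi_A\ge4^{-\pi_A}$, and the product of these factors is at least $4^{-k_0}$. The leaf of $\cT'$ containing $\bx$ therefore has $\ell_j\ge\iota\pi_0(\pi_0/4)^{k_0}h$. Multiplying over $j$, its volume is at least $\eps^\gamma/T$, where
\[
T=\Bigl(\frac{2}{\iota\pi_0}\Bigl(\frac4{\pi_0}\Bigr)^{k_0}\Bigr)^d.
\]
Here $T\le C(\log n)^C$ in general, and $T\le C$ under LNE.

\paragraph{Step 5: Bound the error.}
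At most $T\eps^{-\gamma}$ leaves of $\cT_\delta$ have volume at least $\eps^\gamma/T$. Together with the leaves counted in Step 1, they cover all remaining points of $G$. By \eqref{eq:leaferror}, the squared error integrates over these leaves to $O(T\eps^{-\gamma}\delta)=O(T\eps^2)$. By Markov's inequality, the error on them exceeds $C\sqrt T\,\eps$ only on a set of volume at most $\eta/2$.
\end{proof}

\end{document}
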